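\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\vx}{{\vec{x}}}
\newcommand{\vw}{{\vec{w}}}
\newcommand{\I}[1]{\mathcal{I}_{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
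\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Approximation of symmetric functions by shallow quadratic neural networks of subexponential width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when \emph{shallow quadratic} neural networks need exponentially many neurons to approximate a \emph{symmetric} function of $n$ variables. The error is the relative $L^2$-error on the unit cube. The targets are invariant under permutations and satisfy, in each single variable, a fractional Sobolev bound which is uniform in $n$. Activation functions and weights are unrestricted. We prove an exact formula for the error that remains, as $n\to\infty$, with $\e^{o(n)}$ neurons: its square is the mass which the de Finetti measure of the targets puts outside the exponentials of complex quadratic polynomials. This error vanishes if and only if, asymptotically, the target depends on any three of its variables only through their sum and their sum of squares. It is attained by circular neurons with the logistic activation, whereas affine linear networks with two hidden layers and subexponential width always attain error zero. Analogous results hold for neurons of every fixed polynomial degree, including affine linear ones.
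\end{abstract}
\hspace*{5.8ex}\textbf{MSC:} 41A30, 41A46, 41A63, 68T07\\
\hspace*{5.8ex}\textbf{Keywords:} Quadratic neural network; curse of dimensionality; symmetric function

\section{Introduction}
A \emph{shallow network of degree $k$} with $N$ neurons is a function
\begin{equation}\label{eq:net}
G(\vx)=\sum_{j=1}^N\sigma_j\bigl(p_j(\vx)\bigr),\qquad \vx\in\I{n}:=[0,1]^n,
\end{equation}
where the \emph{decision functions} $p_j$ are real polynomials of degree at most $k$ and the \emph{activation functions} $\sigma_j$ absorb the outer weights. For $k=1$ these are the affine linear networks of classical approximation theory \cite{Cyb89,Pin99}. Quadratic networks, $k=2$, have been studied in \cite{TsaTefNikPit19,FanXioWan20} and by Frischauf, Scherzer and Shi \cite{FriSchShi21}. The latter authors distinguish circular, elliptic, hyperbolic and parabolic decision functions, and they prove universality and a convergence rate. Their experiments suggest that a shallow quadratic network can do the work of a deeper affine linear one. They name higher degrees and higher dimensions as the next questions.

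In high dimension the first thing to know is whether $N$ has to grow exponentially with $n$. For affine linear networks exponential lower bounds are known for several particular targets, see \cite{EldSha16,Dan17,VenJelOzuBru22} and the recent papers \cite{BorGanOli26,Prod26}. Some radial functions are hard for affine linear networks and easy for quadratic ones \cite{FanXioWan20}. Such results exhibit a difference between two architectures, but they do not describe the set of functions which either architecture can approximate.

We give such a description for symmetric targets. These are the natural targets when the input is an unordered sample \cite{Zah17}. They include radial functions, products $\prod_l f(x_l)$ and functions of the form $\varrho(\sum_l\phi(x_l))$. We assume a weak regularity bound in each variable, uniform in $n$, which allows jumps (Definition \ref{de:targets}). For this class the contributions of the paper are the following.
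\begin{itemize}
\item We compute the limit of the best $L^2$-error of networks \eqref{eq:net} of subexponential width (Theorem \ref{th:main}). The lower bound holds for arbitrary weights and for arbitrary activation functions, which may differ from neuron to neuron.
\item For $k=2$ the limit is attained by circular logistic neurons. On the exponential scale, therefore, elliptic, hyperbolic and parabolic neurons bring no further gain for these targets.
\item We give an elementary necessary and sufficient condition for the limit to be zero (Corollary \ref{co:criterion}). With two affine linear hidden layers it is always zero. Thus the condition decides when quadratic neurons can replace a layer at subexponential cost.
\end{itemize}
To our knowledge the formula and the condition are new also for $k=1$.

The main step concerns product functions: for \emph{every} $f\in L^2(0,1)$ which is not the exponential of a polynomial of degree at most $k$, the product $f(x_1)\cdots f(x_n)$ is almost orthogonal to all networks of subexponential width (Theorem \ref{th:product}). The closest earlier result is due to Wei, Wu, Liu and Liu \cite[Theorem 4]{WeiWuLiuLiu26}; see also \cite{Rea26}. They prove that tensor powers of a non-Gaussian bosonic state need exponentially many Gaussian terms. In our language this corresponds to quadratic decision functions with the exponential activation, on $\R^n$. Their proof uses Gaussian postselection.

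Our proof borrows three ideas. The dimension count in Lemma \ref{le:tensor} is the method of shifted partial derivatives, which Kayal \cite{Kay12} introduced for exact representations by sums of powers of polynomials. To make it stable in $L^2$ we use a weight in the spirit of Forster's isotropic position \cite{For02}. To pass from products to symmetric functions we use tools from mean field theory, namely the quantum de Finetti theorem \cite{Sto69,HudMoo76} and counting operators as in \cite{Pic11}.

\section{Approximation theorem for symmetric functions}\label{sec:main}

\begin{notation}
Functions are complex valued, and norms and distances are those of $L^2$ with Lebesgue measure. The unit sphere of $L^2(0,1)$ is $\Sph$, and $f^{\otimes n}(\vx):=f(x_1)\cdots f(x_n)$. We write $\cP_m$ for the complex polynomials of degree at most $m$ in one variable. The degree $k\geq1$ is fixed, and
\[
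\cE_k:=\set{\e^{p}:p\in\cP_k},\qquad P_j(\vx):=x_1^j+\dots+x_n^j .
\]
\end{notation}

\begin{definition}[Network classes]\label{de:nets}
Let $N\geq1$ and let $\sigma(t)=1/(1+\e^{-t})$ be the logistic function.
\begin{itemize}
\item $\cN_k(N)$ is the set of functions \eqref{eq:net} with at most $N$ terms, where the $\sigma_j:\R\to\CC$ are Borel functions with $\sigma_j\circ p_j\in L^2(\I{n})$.
\item $\cC_k(N)\subset\cN_k(N)$ is the set of linear combinations of at most $N$ neurons $\sigma\circ q$ with real decision functions
\begin{equation}\label{eq:circ}
q(\vx)=\sum_{j=2}^k\lambda_jP_j(\vx)+\vw^T\vx+\theta .
\end{equation}
For $k=2$ these are the \emph{circular} decision functions of \cite{FriSchShi21}.
\item $\cT(N)$ is the set of affine linear networks with activation $\sigma$, two hidden layers of at most $N$ neurons each, and a linear output.
\end{itemize}
\end{definition}

\begin{definition}[Symmetric targets]\label{de:targets}
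Let $s,M>0$. Then $\cS_n(s,M)$ is the set of all $F\in L^2(\I{n})$ which are invariant under permutations of the variables and satisfy
\begin{equation}\label{eq:reg}
\norm{F}=1,\qquad \sum_{\alpha\in\Z^n}\abs{\alpha_1}^{2s}|\widehat F(\alpha)|^2\leq M ,
\end{equation}
where $\widehat F(\alpha)$ are the Fourier coefficients of $F$.
\end{definition}

No periodicity is needed. With $s=1/4$, the bound in \eqref{eq:reg} follows from a bound on $\norm{\partial_1F}$, or on the mean square of the total variation of $F$ in $x_1$.

\begin{definition}[De Finetti measure]\label{de:finetti}
Let $F_n\in L^2(\I{n})$ be symmetric unit vectors, where $n$ runs through an infinite subset of $\N$. A Borel probability measure $\mu$ on $\Sph$ is a \emph{de Finetti measure} of $(F_n)$ if
\begin{equation}\label{eq:finetti}
\ip{BF_n}{F_n}\longrightarrow\int_\Sph\ip{Bf^{\otimes j}}{f^{\otimes j}}\,d\mu(f)
\end{equation}
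for every $j$ and every bounded operator $B$ on $L^2(\I{j})$. On the left, $B$ acts on the first $j$ variables.
\end{definition}

Every sequence $F_n\in\cS_n(s,M)$ has a subsequence with a de Finetti measure, see Appendix \ref{sec:appendix}. The set $\cE_k\cap\Sph$ is a countable union of compact sets, and we denote its measure by $\mu(\cE_k)$.

\begin{theorem}[Error at subexponential width]\label{th:main}
Let $F_n\in\cS_n(s,M)$ be a sequence with de Finetti measure $\mu$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there exists $c>0$ such that
\[
\liminf_{n\to\infty}\ \dist\bigl(F_n,\cN_k(\e^{cn})\bigr)^2\geq 1-\mu(\cE_k)-\epsilon .
\]
\item[(ii)] For every $c>0$,
\[
\limsup_{n\to\infty}\ \dist\bigl(F_n,\cC_k(\e^{cn})\bigr)^2\leq 1-\mu(\cE_k).
\]
\item[(iii)] For every $c>0$ we have $\dist(F_n,\cT(\e^{cn}))\to0$.
\end{enumerate}
\end{theorem}

Whether $\mu(\cE_k)=1$ can be tested on $k+1$ variables. Let $\mathsf P$ be the orthogonal projection of $L^2(\I{k+1})$ onto the functions of the $k$ power sums $x_1^j+\dots+x_{k+1}^j$, $1\leq j\leq k$. For $n>k$ we let it act on the first $k+1$ variables and put
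\[
\kappa_k(F):=\norm{F-\mathsf PF}.
\]
Thus $\kappa_2(F)$ is the distance of $F$ from the functions of
\[
x_1+x_2+x_3,\quad x_1^2+x_2^2+x_3^2,\quad x_4,\dots,x_n .
\]

\begin{corollary}[Criterion]\label{co:criterion}
Let $s,M,\epsilon>0$.
\begin{enumerate}
\item[(a)] There exist $c>0$ and $n_0$ such that $\dist(F,\cN_k(\e^{cn}))\geq\kappa_k(F)-\epsilon$ for all $n\geq n_0$ and all $F\in\cS_n(s,M)$.
\item[(b)] For every $c>0$ there exist $\delta>0$ and $n_0$ such that $\dist(F,\cC_k(\e^{cn}))\leq\epsilon$ for all $n\geq n_0$ and all $F\in\cS_n(s,M)$ with $\kappa_k(F)\leq\delta$.
\end{enumerate}
\end{corollary}

\section{Lower bound for product functions}\label{sec:product}
The result of this section needs no regularity.

\begin{theorem}[Product functions]\label{th:product}
For every $f\in\Sph\setminus\cE_k$ there exist $C>0$ and $0<\theta<1$ such that
\begin{equation}\label{eq:corr}
\abs{\ip{G}{f^{\otimes n}}}\leq C\sqrt N\,\theta^n\norm{G}\qquad\text{for all } n,\ N \text{ and } G\in\cN_k(N).
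\end{equation}
\end{theorem}

The image of Lebesgue measure on $\I{n}$ under $p_j$ has compact support, so polynomials are dense in its $L^2$-space. In this section we may therefore assume that all $\sigma_j$ are polynomials.

For an interval $J\subseteq(0,1)$ and $f\in L^2(J)$, let $\rho(f)$ be the infimum of all $\theta>0$ for which \eqref{eq:corr} holds with some $C$. Here the inner product and the norm are taken in $L^2(J^n)$. Clearly $\rho(f)\leq\norm f$ and $\rho(\lambda f)=\abs\lambda\rho(f)$. We call $f$ \emph{hard} on $J$ if $\rho(f)<\norm f$. We have to show that every $f\in\Sph\setminus\cE_k$ is hard on $(0,1)$.

\subsection{Localization and perturbation}

\begin{lemma}\label{le:transfer}
\begin{enumerate}
\item[(a)] If the restriction of $f\in L^2(0,1)$ to $J$ is hard on $J$, then $f$ is hard on $(0,1)$.
\item[(b)] If $f,g\in L^2(J)$ satisfy $\norm g^2-\rho(g)^2>2\norm{f-g}^2$, then $f$ is hard on $J$.
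\end{enumerate}
\end{lemma}

\begin{proof}
Fixing some variables of a network gives a network in the other variables, with no larger degree or width. Let $\theta>\rho(u)$ and $S\subseteq\set{1,\dots,n}$. We fix the variables outside $S$, apply \eqref{eq:corr} and then the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:freeze}
\bigl|\ip{G}{u^{\otimes S}\otimes v^{\otimes S^c}}\bigr|\leq C\sqrt N\,\theta^{|S|}\norm v^{n-|S|}\norm G .
\end{equation}

(a) Let $u$ and $v$ be the restrictions of $f$ to $J$ and to $J':=(0,1)\setminus J$, and let $\rho(u)<\theta<\norm u$. In \eqref{eq:freeze} only the norm of $G$ on $J^S\times (J')^{S^c}$ is needed, and these sets are disjoint. Summing over $S$ with the Cauchy--Schwarz inequality yields $\rho(f)^2\leq\theta^2+\norm v^2<\norm f^2$.

(b) For $u,v\in L^2(J)$, summing \eqref{eq:freeze} over $S$ gives $\rho(u+v)\leq\rho(u)+\norm v$. Hence $2\rho(f)\leq\rho(g)+\norm{2f-g}$. By the parallelogram law,
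\[
\rho(f)^2\leq\tfrac12\rho(g)^2+\tfrac12\norm{2f-g}^2=\norm f^2+\norm{f-g}^2-\tfrac12\bigl(\norm g^2-\rho(g)^2\bigr)<\norm f^2 .\qedhere
\]
\end{proof}

\subsection{A stable dimension count}
Put $m:=k+1$. We use the index set $\set{0,1,\dots,m,*}$. For $0<t<1$ and $\tau>0$ let
\[
w_j:=\frac{1-t}{1-t^{m+1}}\,t^j\quad(0\leq j\leq m),\qquad w_*:=\tau w_m .
\]

\begin{lemma}\label{le:tensor}
For $0\leq j\leq m$ let $D_j$ be the multiplication by an element of $\cP_j$, and let $D_*=a\frac{d}{dx}+b$ with $a\in\cP_2$ and $b\in\cP_m$. Let $T$ be a bounded operator on $L^2(J)$. Assume that the map
\[
Vu:=(TD_0u,\dots,TD_mu,TD_*u),
\]
defined on polynomials, extends to a bounded operator $V:L^2(J)\to L^2(J)^{m+2}$. Let $W=(W_0,\dots,W_m,W_*)\in L^2(J)^{m+2}$ have a Gram matrix which is at most $\mathrm{diag}(w_0,\dots,w_m,w_*)$ in the sense of Hermitian forms. Then
\begin{equation}\label{eq:tensor}
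\rho(V^*W)^2\leq\norm V^2\left(\frac{\sum_{j=0}^m\norm{W_j}^2+\tau\norm{W_*}^2}{1-t^{m+1}}\right)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha\in\set{0,\dots,m,*}^n$ put $D_\alpha:=\bigotimes_lD_{\alpha_l}$, $W_\alpha:=\bigotimes_lW_{\alpha_l}$ and $w_\alpha:=\prod_lw_{\alpha_l}$. Let $\ell(\alpha)$ be the number of entries equal to $*$. Let $\abs\alpha$ be the sum of the entries, where $*$ counts as $m$. Then $w_\alpha=w_0^nt^{\abs\alpha}\tau^{\ell(\alpha)}$.

Let $G$ be as in \eqref{eq:net}. For a polynomial $R$, applying $D_*$ in the variable $x_l$ to $\sigma_j^{(i)}(p_j)R$ gives
\[
\sigma_j^{(i+1)}(p_j)\,a\,(\partial_lp_j)R+\sigma_j^{(i)}(p_j)\,(a\,\partial_lR+bR).
\]
Both new factors have degree at most $\deg R+m$. Therefore
\[
D_\alpha G=\sum_{j=1}^N\sum_{i=0}^n\sigma_j^{(i)}(p_j)R_{\alpha,i,j}\quad\text{with}\quad\deg R_{\alpha,i,j}\leq\abs\alpha .
\]
So the vectors $T^{\otimes n}D_\alpha G$ with $\abs\alpha=d$ span a space of dimension at most $N(n+1)\binom{n+d}{n}$. Let $\Pi_d$ be the orthogonal projection onto this space. With $g:=V^*W$ we have
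\[
\ip{G}{g^{\otimes n}}=\ip{V^{\otimes n}G}{W^{\otimes n}}=\sum_\alpha\ip{T^{\otimes n}D_\alpha G}{\Pi_{\abs\alpha}W_\alpha}.
\]
Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\abs{\ip{G}{g^{\otimes n}}}^2\leq\norm V^{2n}\norm G^2
\Bigl(\sum_\alpha\tau^{-\ell(\alpha)}\norm{\Pi_{\abs\alpha}W_\alpha}^2\Bigr)^{1/2}
\Bigl(\sum_\alpha\tau^{\ell(\alpha)}\norm{W_\alpha}^2\Bigr)^{1/2}.
\end{equation}
The last sum equals $(\sum_{j=0}^m\norm{W_j}^2+\tau\norm{W_*}^2)^n$. The Gram matrix of the vectors $W_\alpha/\sqrt{w_\alpha}$ is at most the identity, so $\sum_\alpha\norm{\Pi_dW_\alpha}^2/w_\alpha$ is at most the rank of $\Pi_d$. Hence the first sum in \eqref{eq:cs} is at most
\[
w_0^nN(n+1)\sum_{d\geq0}\binom{n+d}{n}t^d=\frac{N(n+1)}{1-t}\,(1-t^{m+1})^{-n}.
\]
This proves \eqref{eq:tensor}.
\end{proof}

\subsection{Proof of Theorem \ref{th:product}}
We construct $V$ and $W$ such that $V^*W$ is so close to $f$ that the gain in \eqref{eq:tensor} survives the passage to $f$.

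\medskip\noindent\textbf{Choice of the interval.}
For $J=(x_-,x_+)$ let $a(x):=(x-x_-)(x_+-x)$. We claim that for some $J$
\begin{equation}\label{eq:indep}
af'\notin\cP_mf\quad\text{in the sense of distributions on } J .
\end{equation}
Suppose not. Taking $J=(0,1)$, we see that $f$ is analytic without zeros and that $f'/f=R/(x(1-x))$ with $R\in\cP_m$. Taking $J=(1/3,2/3)$, we see that this rational function has no pole at $0$ or $1$. So $f'/f\in\cP_{k-1}$ and $f\in\cE_k$, a contradiction.

We fix $J$ with \eqref{eq:indep}. Then $f$ does not vanish identically on $J$. By Lemma \ref{le:transfer}(a) we may work on $J$, and we normalize $\norm f_{L^2(J)}=1$. From now on $t\to0$, constants may depend on $f$ and $k$ but not on $t$, and
\[
\epsilon:=t^{m+1/2},\qquad\tau:=4\sqrt t .
\]
Then $t^{m+1}=o(\epsilon)$ and $w_*\geq2\epsilon$ for small $t$. If $\norm{W_*}^2\leq2\epsilon$, the conclusion of Lemma \ref{le:tensor} becomes
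\begin{equation}\label{eq:tensor2}
\rho(V^*W)^2\leq\norm V^2\Bigl(\sum_{j=0}^m\norm{W_j}^2+o(\epsilon)\Bigr)^{1/2}.
\end{equation}

\medskip\noindent\textbf{A balanced weight.}
Consider the compact convex set of real polynomials $K$ of degree at most $2m$ with $1\leq K\leq2$ on $J$. For such $K$ let $\psi_0=1,\psi_1,\dots,\psi_m$ be the orthonormal polynomials, with positive leading coefficients, of the probability measure proportional to $\abs f^2K^{-1}dx$. They depend continuously on $K$, so their coefficients are uniformly bounded. For small $t$, the map $K\mapsto\sum_jt^j\psi_j^2$ therefore sends the set into itself. By Brouwer's theorem it has a fixed point, which we call $K$. Put
\[
D_j:=t^{j/2}\psi_j,\qquad v_j:=t^{j/2}\psi_jK^{-1/2}\qquad(0\leq j\leq m).
\]
The vectors $v_jf$ are orthogonal, and their squared norms are proportional to $t^j$. Consequently
\begin{equation}\label{eq:balance}
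\sum_{j=0}^mv_j^2=1,\qquad\ip{v_if}{v_jf}=w_j\delta_{ij}.
\end{equation}
Moreover $K\to1$ coefficientwise, and the $v_j$ are bounded in $C^1(\overline J)$. We will take $T=T_0K^{-1/2}$, so that $TD_j=T_0v_j$. The choice of $T_0$ and $D_*$ depends on whether $f$ belongs to
\[
\mathcal H:=\set{u\in L^2(J):au'\in L^2(J)},
\]
which we equip with the norm $\norm u+\norm{au'}$.

\medskip\noindent\textbf{The case $f\in\mathcal H$.}
By \eqref{eq:indep} there is $\phi\in C_c^\infty(J)$ with $\phi\perp\cP_mf$ and $\ip{af'}{\phi}=1$. The vectors
\[
e_j:=\frac{v_jf}{\sqrt{w_j}}=\frac{\psi_jK^{-1/2}f}{\sqrt{w_0}}\quad(0\leq j\leq m),\qquad e_*:=\frac{K^{1/2}\phi}{\norm{K^{1/2}\phi}}
\]
are orthonormal in $L^2(J)$ and bounded in $\mathcal H$. Let $\Pi$ be the orthogonal projection onto $K^{-1/2}\cP_mf$, which is the span of $e_0,\dots,e_m$. Define
\[
T_0u:=\Pi u+\tfrac12\ip{u}{e_*}e_* .
\]
Choose $R\in\cP_m$ such that $L:=K^{-1/2}(a\frac d{dx}-R)$ satisfies $\Pi Lf=0$. Then $\norm{Rf}\leq\sqrt2\norm{af'}$, so the coefficients of $R$ are bounded.

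For $u,e\in\mathcal H$ the function $au\bar e$ has an integrable derivative. Its limits at $x_\pm$ vanish, because $u\bar e$ is integrable and $1/a$ is not integrable at either end. So we can integrate by parts without boundary terms. It follows that $T_0L$ extends from $\mathcal H$ to an operator $\Gamma$ on $L^2(J)$ with $\norm\Gamma=O(1)$. We have
\[
\Gamma f=\frac{e_*}{2\norm{K^{1/2}\phi}} .
\]
Define $h>0$ by $h^2\norm{\Gamma f}^2=\epsilon$, so that $h^2=O(\epsilon)$. With $D_*:=h(a\frac d{dx}-R)$ we obtain
\[
V^*V=A+h^2\Gamma^*\Gamma,\qquad A:=\sum_{j=0}^mv_jT_0^2v_j,\qquad Af=f .
\]

Next we estimate $A$ on the orthogonal complement of $f$. There is $c_1>0$ such that
\[
\dist(u,\cP_mf)^2+\dist(x^mu,\cP_mf)^2\geq c_1\norm u^2\qquad\text{for all } u\perp f .
\]
Otherwise a sequence of unit vectors would converge to a unit vector $pf\perp f$ with $p\in\cP_m$ and $x^mp\in\cP_m$. Then $p$ would be constant, which is impossible. Since $1$ and $x^m$ are combinations of the $\psi_j$ with bounded coefficients, \eqref{eq:balance} gives for $u\perp f$
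\[
\norm u^2-\ip{Au}{u}\geq\frac34\sum_{j=0}^m\norm{(1-\Pi)v_ju}^2\geq\frac38t^m\sum_{j=0}^m\dist(\psi_ju,\cP_mf)^2\geq c_2t^m\norm u^2
\]
with $c_2>0$. Hence, for $\lambda\in\CC$ and $u\perp f$,
\[
\norm{V(\lambda f+u)}^2\leq(1+\epsilon)\abs\lambda^2+C\epsilon\abs\lambda\norm u+(1-c_2t^m+C\epsilon)\norm u^2 .
\]
Because $\epsilon=o(t^m)$, this implies
\[
\norm V^2\leq1+\epsilon+O(\epsilon^2t^{-m})=1+\epsilon+o(\epsilon).
\]

Let $W:=Vf=(v_0f,\dots,v_mf,h\Gamma f)$. Its Gram matrix is $\mathrm{diag}(w_0,\dots,w_m,\epsilon)$. By \eqref{eq:tensor2}, the function $g:=V^*W=f+h^2\Gamma^*\Gamma f$ satisfies $\rho(g)^2\leq1+\epsilon+o(\epsilon)$. On the other hand,
\[
\norm g^2\geq\abs{\ip gf}^2=(1+\epsilon)^2,\qquad\norm{f-g}^2=O(\epsilon^2).
\]
For small $t$, Lemma \ref{le:transfer}(b) shows that $f$ is hard.

\medskip\noindent\textbf{The case $f\notin\mathcal H$.}
Put $\omega:=aK^{-1/2}$ and $\beta:=-\omega'/2$, and let $X:=\omega\frac d{dx}-\beta$. The variable $y$ with $dy=dx/\omega$ runs through $\R$. The unitary map $u\mapsto\sqrt\omega\,u$ from $L^2(J,dx)$ to $L^2(\R,dy)$ carries $\mathcal H$ to $H^1(\R)$ and $X$ to $\frac d{dy}$. For $h>0$ let
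\[
T_0:=(1+hX)^{-1},\qquad D_*:=ha\tfrac d{dx},\qquad B:=T_0^*T_0=(1-h^2X^2)^{-1}.
\]
Then $\norm{T_0}\leq1$ and $TD_*=1-T_0+hT_0\beta$. A direct computation gives
\[
V^*V-1=\Bigl(\sum_{j=0}^mv_jBv_j-B\Bigr)+h^2(\beta XB-XB\beta)+h^2\beta B\beta .
\]
In the variable $y$, the operator $B$ is the convolution with $b_h(y):=\e^{-\abs y/h}/(2h)$. By \eqref{eq:balance}, the first two terms on the right have the kernels
\[
-\frac12\sum_{j=0}^m\bigl(v_j(y)-v_j(z)\bigr)^2b_h(y-z)\qquad\text{and}\qquad h^2\bigl(\beta(y)-\beta(z)\bigr)b_h'(y-z).
\]
The functions $v_j$ and $\beta$ are bounded and Lipschitz in $y$, uniformly in $t$. Schur's test therefore yields
\begin{equation}\label{eq:iso}
\norm{V^*V-1}=O(h^2).
\end{equation}

As $h$ runs from $0$ to $\infty$, the quantity $\norm{(1-T_0)f}^2=\ip{(1-B)f}{f}$ increases continuously from $0$ to $1$. We choose $h=h(t)$ so that it equals $\epsilon$, and we claim that
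\begin{equation}\label{eq:small}
h^2=o(\epsilon).
\end{equation}
Indeed, $u:=Bf$ satisfies $\norm{f-u}^2+h^2\norm{Xu}^2=\epsilon$. If \eqref{eq:small} failed, then along a sequence $t\to0$ we would have $u\to f$ in $L^2(J)$ with $\norm{au'}$ bounded. This would imply $f\in\mathcal H$.

Write $Vf=(W_0,\dots,W_m,Y)$. By \eqref{eq:small}, $\norm Y^2=\epsilon+o(\epsilon)$. For $\phi\in C_c^\infty(J)$, both $\norm{(1-T_0)\phi}$ and $\norm{(1-T_0^*)\phi}$ are at most $h\norm{X\phi}=O(h)$. Hence $T_0\to1$ strongly, and $Y/\sqrt\epsilon\to0$ weakly. The span of $W_0,\dots,W_m$ has the basis $T_0K^{-1/2}x^jf$, $0\leq j\leq m$, which converges in norm to the linearly independent family $x^jf$. So the projection of $Y$ onto this span has norm $o(\sqrt\epsilon)$.

Let $W_*$ be the component of $Y$ orthogonal to this span, and put $W:=(W_0,\dots,W_m,W_*)$. Since $W_j=T_0v_jf$ and $T_0$ is a contraction, \eqref{eq:balance} shows that $W$ satisfies the hypothesis of Lemma \ref{le:tensor}. From \eqref{eq:iso} and \eqref{eq:small} we obtain, for $g:=V^*W$,
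\[
\sum_{j=0}^m\norm{W_j}^2=1-\epsilon+o(\epsilon),\qquad\ip fg=\norm W^2=1+o(\epsilon),\qquad\norm{f-g}^2=o(\epsilon).
\]
Thus $\norm g^2\geq1-o(\epsilon)$, whereas \eqref{eq:tensor2} gives $\rho(g)^2\leq1-\epsilon/2+o(\epsilon)$. For small $t$, Lemma \ref{le:transfer}(b) again shows that $f$ is hard. This completes the proof of Theorem \ref{th:product}. \qed

\section{Lower bound for symmetric functions}\label{sec:lower}
A symmetric function need not be close to a short sum of products. We therefore split it by means of operators which count the variables that deviate from a given factor.

\begin{definition}[Counting operators]
Let $g\in\Sph$. For $S\subseteq\set{1,\dots,n}$, let $E_g^S$ be the operator on $L^2(\I{n})$ which applies the orthogonal projection onto $\CC g$ in each variable $x_l$, $l\in S$. We put
\[
\nu_g:=\frac1n\sum_{l=1}^n\bigl(1-E_g^{\set l}\bigr),\qquad d(f,g):=1-\abs{\ip fg}^2\quad(f\in\Sph).
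\]
The spectral projection of $\nu_g$ for the interval $[0,\delta]$ is
\begin{equation}\label{eq:Q}
Q_{g,\delta}=\sum_{|S|\leq\delta n}E_g^{S^c}\prod_{l\in S}\bigl(1-E_g^{\set l}\bigr).
\end{equation}
\end{definition}

For $0<\delta\leq1$ this sum has at most $(\e/\delta)^{\delta n}$ terms, and they are mutually orthogonal projections.

Given $g_1,\dots,g_r\in\Sph$ and $\delta_1,\dots,\delta_r\in(0,1)$, choose continuous $\chi_i:[0,1]\to[0,1]$ with $\chi_i=1$ on $[0,\delta_i/2]$ and $\chi_i=0$ on $[\delta_i,1]$. We set
\begin{equation}\label{eq:theta}
\Theta_0:=1,\qquad\Theta_i:=\bigl(1-\chi_i(\nu_{g_i})\bigr)\Theta_{i-1},\qquad U:=\bigcup_{i=1}^r\set{f\in\Sph:d(f,g_i)<\delta_i/2}.
\end{equation}

\begin{lemma}\label{le:meanfield}
If $(F_n)$ has the de Finetti measure $\mu$, then $\limsup_n\norm{\Theta_rF_n}^2\leq1-\mu(U)$.
\end{lemma}

\begin{proof}
Expand a product of $j$ operators $\nu_{g_{i_1}},\dots,\nu_{g_{i_j}}$ into $n^j$ terms. In all but $O(n^{j-1})$ of them the factors act on distinct variables. Symmetry and \eqref{eq:finetti} give
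\[
\ip{\nu_{g_{i_1}}\cdots\nu_{g_{i_j}}F_n}{F_n}\longrightarrow\int d(f,g_{i_1})\cdots d(f,g_{i_j})\,d\mu(f).
\]
Since $0\leq\nu_g\leq1$, we may approximate the $\chi_i$ uniformly by polynomials. We obtain
\[
\norm{\Theta_rF_n}^2\longrightarrow\int\prod_{i=1}^r\bigl(1-\chi_i(d(f,g_i))\bigr)^2d\mu(f).
\]
The integrand is at most $1$ and vanishes on $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Let $g\in\Sph\setminus\cE_k$, with constants $C$ and $\theta$ from Theorem \ref{th:product}, and let $G\in\cN_k(N)$. Fixing the variables in $S$ and applying that theorem to the others gives
\[
\|E_g^{S^c}G\|^2\leq C^2N\theta^{2(n-|S|)}\norm G^2 .
\]
By \eqref{eq:Q} there are thus $\delta_g\in(0,1)$ and $c_g>0$ such that
\begin{equation}\label{eq:kill}
\norm{Q_{g,\delta_g}G}^2\leq C^2N\e^{-c_gn}\norm G^2 .
\end{equation}

Choose a compact set $\cK\subset\Sph\setminus\cE_k$ with $\mu(\cK)\geq1-\mu(\cE_k)-\epsilon$. We may assume that $\cK$ is not empty. Choose $g_1,\dots,g_r\in\cK$ such that the set $U$ in \eqref{eq:theta}, formed with $\delta_i=\delta_{g_i}$, contains $\cK$. Let $0<c<\min_ic_{g_i}$. The factors of $\Theta_r$ are self-adjoint contractions. Hence, by \eqref{eq:kill},
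\[
\norm{G-\Theta_r^*G}\leq\sum_{i=1}^r\norm{\chi_i(\nu_{g_i})G}\leq\sum_{i=1}^r\norm{Q_{g_i,\delta_i}G}\leq o(1)\norm G,
\]
uniformly in $G\in\cN_k(\e^{cn})$. Lemma \ref{le:meanfield} now gives
\[
\abs{\ip G{F_n}}\leq\bigl(\norm{\Theta_rF_n}+o(1)\bigr)\norm G\leq\bigl(\sqrt{1-\mu(\cK)}+o(1)\bigr)\norm G .
\]
Since $\norm{F_n}=1$, it follows that $\norm{F_n-G}^2\geq\mu(\cK)-o(1)$.
\end{proof}

\section{Approximation with circular decision functions and with two layers}\label{sec:upper}
We first show that the part of $F_n$ which lies near finitely many factors $g_i$ has a short expansion. This is where \eqref{eq:reg} is used.

\begin{lemma}\label{le:expand}
Let $\eta,c>0$. There exists $\delta_0=\delta_0(s,M,\eta,c)\in(0,1)$ with the following property. Let $(F_n)$ and $\mu$ be as in Theorem \ref{th:main}, let $0<\delta\leq\delta_0$ and $g_1,\dots,g_r\in\Sph$, and form $U$ with $\delta_i=\delta$. Then there are functions $\Phi_n$ with
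\[
\limsup_{n\to\infty}\norm{F_n-\Phi_n}\leq\sqrt{1-\mu(U)}+2\eta .
\]
Each $\Phi_n$ is a linear combination, with coefficients of modulus at most $2^n$, of at most $r\e^{cn}$ functions
\begin{equation}\label{eq:atom}
\prod_{l\in S}\e^{2\pi\im\alpha_lx_l}\prod_{l\notin S}g_i(x_l),\qquad|S|\leq\delta n,\quad\alpha\in\Z^S,\quad\abs{\alpha_l}\leq n^{O(1)} .
\end{equation}
\end{lemma}

\begin{proof}
Call $\sum_l\abs{\alpha_l}^{2s}$ the \emph{energy} of a frequency $\alpha$, and put $\Lambda:=M/\eta^2$. Let $\tilde F_n$ be the part of the Fourier series of $F_n$ with energy at most $\Lambda n$. By symmetry, \eqref{eq:reg} and Markov's inequality, $\|F_n-\tilde F_n\|\leq\eta$. Put
\[
F_{n,i}:=\chi_i(\nu_{g_i})\Theta_{i-1}\tilde F_n .
\]
Then $\norm{F_{n,i}}\leq1$, $Q_{g_i,\delta}F_{n,i}=F_{n,i}$ and $\sum_iF_{n,i}=(1-\Theta_r)\tilde F_n$.

Let $\tilde F_{n,i}$ be the part of $F_{n,i}$ with energy at most $2\Lambda n$. We claim that $\|F_{n,i}-\tilde F_{n,i}\|\to0$. To see this, approximate the $\chi_j$ by polynomials, and then the $g_j$ by trigonometric polynomials of norm one. This changes $\chi_i(\nu_{g_i})\Theta_{i-1}$ arbitrarily little in operator norm, uniformly in $n$. The new operator raises energies by at most a constant independent of $n$. For large $n$ it therefore maps $\tilde F_n$ to a function with energies at most $2\Lambda n$, which proves the claim.

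By Lemma \ref{le:meanfield}, the function
\[
\Phi_n:=\sum_{i=1}^rQ_{g_i,\delta}\tilde F_{n,i}
\]
thus satisfies the error estimate. Multiplying out \eqref{eq:Q} expresses $Q_{g,\delta}$ as a combination of the operators $E_g^{S^c}$, $|S|\leq\delta n$, with coefficients of modulus at most $2^n$. Moreover, $E_{g_i}^{S^c}\tilde F_{n,i}$ is the product of $g_i^{\otimes S^c}$ and a trigonometric polynomial in the variables in $S$. This polynomial has norm at most $1$ and energies at most $2\Lambda n$. So $\Phi_n$ has the required form, with $\abs{\alpha_l}\leq(2\Lambda n)^{1/(2s)}$.

For every $\lambda>0$, the number of pairs $(S,\alpha)$ which occur is at most
\[
(\e/\delta)^{\delta n}\,\e^{2\lambda\Lambda n}\Bigl(\sum_{j\in\Z}\e^{-\lambda\abs j^{2s}}\Bigr)^{\delta n}.
\]
With $\lambda=c/(4\Lambda)$ and $\delta_0$ small enough, this is at most $\e^{cn}$.
\end{proof}

To turn the functions \eqref{eq:atom} into networks we use three standard devices, compare \cite{Pin99}. All limits are uniform on compact sets.
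\begin{enumerate}
\item[(N1)] A polynomial of degree $d$ in two variables $u,v$ is a sum of polynomials of degree at most $d$ in $u+jv$, $0\leq j\leq d$. This follows from the invertibility of Vandermonde matrices.
\item[(N2)] There is $\theta_0\in\R$ at which no derivative of the logistic function vanishes, because $\sigma$ is analytic and not a polynomial. Difference quotients in $\lambda$ show that every polynomial of degree $d$ in $u$ is a limit, as $\lambda\to0$, of combinations of the functions $\sigma(j\lambda u+\theta_0)$, $0\leq j\leq d$.
\item[(N3)] Let $\varphi$ be a univariate polynomial, $\gamma$ a multi-index and $\Psi$ a polynomial with $\Psi^{(\abs\gamma)}=\varphi$. Then $\vx^{\,\gamma}\varphi(q)=\partial_{\vw}^\gamma\Psi(q+\vw^T\vx)|_{\vw=0}$. Hence, if $R$ is a polynomial of degree at most $d$ in the variables in $S$, then $R\,\varphi(q)$ is a limit, as $\lambda\to0$, of sums of polynomials in the $\binom{d+|S|}{|S|}$ functions $q+\lambda\gamma^T\vx$, where $\gamma\in\N_0^S$ and $\abs\gamma\leq d$. These polynomials have degree at most $d+\deg\varphi$.
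\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
We may assume $c\leq1$. Let $\eta>0$. For large $b$, the compact set
\[
\cK:=\bigl\{\e^p\in\Sph:p\in\cP_k,\ \max\nolimits_{[0,1]}\abs p\leq b\bigr\}
\]
satisfies $\mu(\cK)\geq\mu(\cE_k)-\eta$. We apply Lemma \ref{le:expand} with $c/3$ in place of $c$, with a small $\delta$ to be fixed below, and with $g_i\in\cK$ such that $U\supset\cK$. For $g_i=\e^p$, the function \eqref{eq:atom} equals $\e^{Z}\e^{-Z_S}$, where
\[
Z:=\sum_{l=1}^np(x_l)+2\pi\im\sum_{l\in S}\alpha_lx_l,\qquad Z_S:=\sum_{l\in S}p(x_l).
\]
On $\I{n}$ both factors have modulus at most $\e^{bn}$, and $\abs Z\leq n^{O(1)}$, $\abs{Z_S}\leq bn$. We replace each exponential by a Taylor polynomial with uniform error at most $\e^{-(b+2)n}$. This changes $\Phi_n$ by at most $3r\e^{n/3}2^n\e^{-2n}$, which tends to zero.

The first factor becomes a polynomial of degree $n^{O(1)}$ in $\mathrm{Re}\,Z$ and $\mathrm{Im}\,Z$. Both of these functions have the form \eqref{eq:circ}. The second factor becomes a polynomial of degree at most $d_0n$ in the variables in $S$, where the integer $d_0$ depends only on $b$ and $k$. We fix $\delta$ so small that $\binom{d_0n+j}{j}\leq\e^{cn/3}$ for all $j\leq\delta n$.

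Now (N1), (N3) and (N2), applied in this order, show that each product lies in the closure of $\cC_k(n^{O(1)}\e^{cn/3})$. The whole sum therefore lies in the closure of $\cC_k(\e^{cn})$ for large $n$. Thus
\[
\limsup_{n\to\infty}\dist\bigl(F_n,\cC_k(\e^{cn})\bigr)\leq\sqrt{1-\mu(\cE_k)+\eta}+2\eta,
\]
and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
Step functions without zeros are dense in $L^2(0,1)$, and their logarithms are bounded almost everywhere limits of polynomials. So exponentials of polynomials of arbitrary degree are dense in $\Sph$.

Let $c\leq1$ and $\eta>0$. We apply Lemma \ref{le:expand} with $c/3$ and $\delta=\delta_0$. By density we can choose finitely many $g_i$, all in some $\cE_{k'}$, such that $\mu(U)\geq1-\eta$. Each function \eqref{eq:atom} then equals $\e^Z$, where $Z$ is a sum of univariate polynomials of degree at most $k'$ and $\abs Z\leq n^{O(1)}$.

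By Taylor expansion, (N1) and (N2), we can approximate $\e^Z$ within $\e^{-2n}$ by $n^{O(1)}$ logistic neurons. Their decision functions are sums of real univariate polynomials of degree at most $k'$. These neurons form the second hidden layer, which has at most $\e^{cn}$ neurons in total for large $n$. By (N2), all their decision functions are approximated arbitrarily well by combinations of the same $n(k'+1)$ neurons $\sigma(j\lambda x_l+\theta_0)$. These form the first hidden layer. The limit superior of the error is at most $\sqrt\eta+2\eta$, and we let $\eta\to0$.
\end{proof}

\section{Proof of the criterion and examples}\label{sec:examples}
The next lemma is a variant of the classical characterizations of exponential families by sufficient statistics and of Maxwellians by collision invariants.

\begin{lemma}\label{le:collision}
Let $f\in\Sph$. Then $\mathsf Pf^{\otimes(k+1)}=f^{\otimes(k+1)}$ if and only if $f\in\cE_k$.
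\end{lemma}

\begin{proof}
If $f\in\cE_k$, then $f^{\otimes(k+1)}$ is a function of the first $k$ power sums. For the converse, let $\mathsf X$ be the vector field given by the determinant with rows
\[
(1)_l,\ (x_l)_l,\ \dots,\ (x_l^{k-1})_l,\ (\partial_l)_l,\qquad 1\leq l\leq k+1 .
\]
It annihilates the first $k$ power sums. Polynomials in these sums are dense in the range of $\mathsf P$, so $\mathsf Xf^{\otimes(k+1)}=0$ as a distribution on the open cube. But $\mathsf Xf^{\otimes(k+1)}$ is the exterior product of $f,xf,\dots,x^{k-1}f,f'$. These distributions are therefore linearly dependent. The first $k$ of them are independent, so $f'\in\cP_{k-1}f$, and hence $f\in\cE_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:criterion}]
If $(F_n)$ has the de Finetti measure $\mu$, then \eqref{eq:finetti} gives
\[
\kappa_k(F_n)^2\longrightarrow\int\bigl\|(1-\mathsf P)f^{\otimes(k+1)}\bigr\|^2d\mu(f).
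\]
By Lemma \ref{le:collision} this limit is at most $1-\mu(\cE_k)$, and it is zero only if $\mu(\cE_k)=1$.

If (a) were false, there would be a sequence $F_n\in\cS_n(s,M)$ and numbers $c_n\to0$ with $\dist(F_n,\cN_k(\e^{c_nn}))<\kappa_k(F_n)-\epsilon$. A subsequence with a de Finetti measure contradicts Theorem \ref{th:main}(i).

If (b) were false, there would be a sequence with $\kappa_k(F_n)\to0$ and $\dist(F_n,\cC_k(\e^{cn}))>\epsilon$. A subsequence with a de Finetti measure contradicts Theorem \ref{th:main}(ii).
\end{proof}

In the first two examples $\phi\in C^1[0,1]$ is real and not constant, and $F_n$ is normalized in $L^2$.

\begin{example}[Oscillating neurons]
Let $F_n$ be proportional to $\cos(\sum_l\phi(x_l))$. Since $|\int\e^{2\im\phi}|<1$, the cross terms in \eqref{eq:finetti} tend to zero. So $\mu$ has mass $1/2$ at each of $\e^{\im\phi}$ and $\e^{-\im\phi}$. The limiting error is $0$ if $\phi$ is a polynomial of degree at most $k$, and $1$ otherwise. In particular, the single cubic neuron $\cos P_3$ requires exponentially many quadratic neurons.

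In the same way, for $\cos P_1+\cos P_2+\cos P_3$ the limiting squared relative error is $2/3$ for affine linear networks, $1/3$ for quadratic networks and $0$ for cubic networks.
\end{example}

\begin{example}[Thin shells]
Let $\int\phi=0$ and $\varrho(u)=\int\zeta(\xi)\e^{\im\xi u}d\xi$ with $0\neq\zeta\in C_c^\infty(\R)$. Let $F_n$ be proportional to $\varrho(\sum_l\phi(x_l))$. This function is concentrated near the hypersurface $\sum_l\phi(x_l)=0$.

For fixed $j$ and on compact sets of $\xi$, the functions $\sqrt n\,(\int\e^{\im\xi\phi})^{n-j}$ are bounded in $L^1$ and tend to a positive multiple of the Dirac measure at $0$. Inserting the integral for $\varrho$ in \eqref{eq:finetti}, we find that $\mu$ is the image of $\abs\zeta^2d\xi/\norm\zeta^2$ under $\xi\mapsto\e^{\im\xi\phi}$. The same computation for $\varrho'$ shows that $\norm{\partial_1F_n}$ is bounded. Here $\mu$ has no atoms. Quadratic networks of subexponential width approximate $F_n$ if and only if $\phi$ is a polynomial of degree at most two.
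\end{example}

\begin{example}[Two classes]
Divide $\I{n}$ into $2^n$ congruent cubes and label them $\pm1$ like a checkerboard. The label function is $f^{\otimes n}$ with $f(x)=\mathrm{sign}(x-\frac12)$, and it satisfies \eqref{eq:reg} with $s=1/4$. By Theorem \ref{th:product}, for every fixed $k$, a least squares fit with $\e^{o(n)}$ neurons explains only an exponentially small part of the variance of the labels.
\end{example}

\section{Conclusion}\label{sec:conclusions}
For symmetric targets on the cube which satisfy \eqref{eq:reg}, one measure $\mu$ determines what shallow networks of subexponential width achieve in $L^2$. Raising the degree of the neurons from $k$ to $k+1$ lowers the limiting squared error by exactly $\mu(\cE_{k+1}\setminus\cE_k)$. Passing from circular to general quadratic neurons does not lower it, and a second hidden layer removes it.

The results separate exponential from subexponential width. They do not give the best exponent $c$, and they do not decide when polynomial width is enough. The networks in the upper bounds may have very large weights. Targets without symmetry, and the misclassification rate of $\mathrm{sign}\,G$ in place of the $L^2$-error, are not covered.

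\appendix
\section{The quantum de Finetti theorem}\label{sec:appendix}
We use the following result of Størmer \cite{Sto69} and Hudson and Moody \cite{HudMoo76}, in the form given in \cite[Theorem 2.1]{LewNamRou14}.

\begin{theorem}\label{th:finetti}
Let $H$ be a separable Hilbert space. For $j\geq1$ let $\gamma^{(j)}$ be a positive operator of trace one on the symmetric subspace of $H^{\otimes j}$. Assume that $\gamma^{(j)}$ is the partial trace of $\gamma^{(j+1)}$ over the last factor. Then there is a Borel probability measure $\mu$ on the unit sphere of $H$ such that, for every $j$, the operator $\gamma^{(j)}$ is the $\mu$-average of the orthogonal projections onto $\CC f^{\otimes j}$.
\end{theorem}

\begin{lemma}
Every sequence $F_n\in\cS_n(s,M)$ has a subsequence with a de Finetti measure.
\end{lemma}

\begin{proof}
For $n\geq j$ define the positive operator $\gamma_n^{(j)}$ on $L^2(\I{j})$ by $\mathrm{tr}(B\gamma_n^{(j)})=\ip{BF_n}{F_n}$. It has trace one and is supported on the symmetric subspace. Let $\Pi_R$ be the projection onto the frequencies in $[-R,R]^j$. By \eqref{eq:reg},
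\[
\mathrm{tr}\bigl((1-\Pi_R)\gamma_n^{(j)}\bigr)\leq jMR^{-2s}.
\]
So $\gamma_n^{(j)}$ differs from $\Pi_R\gamma_n^{(j)}\Pi_R$ by at most $2\sqrt{jM}\,R^{-s}$ in trace norm. Since $\Pi_R$ has finite rank, the sequence $(\gamma_n^{(j)})_n$ is precompact in that norm. Along a diagonal subsequence it converges for every $j$. The limits satisfy the hypotheses of Theorem \ref{th:finetti}, which gives \eqref{eq:finetti}.
\end{proof}

\end{document}
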